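\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{The reachable states of the one-dimensional\\ two-phase Stefan problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the states that the 1D two-phase Stefan problem can reach with a distributed control in each phase, when no sign constraint is placed on the temperatures. For $L^2$ controls compactly supported in two given intervals, the reachable set is the same for all $H^1$ initial states, of any size, and all positive times. It consists exactly of the states that extend holomorphically to neighborhoods of four explicit closed squares and satisfy compatibility conditions at the interface. For general $L^2$ controls, holomorphy in the open squares is still necessary. We also solve the compatibility conditions: a temperature that is not identically zero near the interface must vanish there to odd order, and it determines the temperature on the other side, up to the control region. Finally, starting from a nonpositive and nonzero solid temperature, a single control in the liquid reaches in large time every free trajectory with the physical signs, a nonzero solid temperature and an interface confined to a compact part of the admissible interval. The proofs rest on a sharp Gevrey estimate for the interface and on the study of nodal curves of caloric functions.
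\end{abstract}

\tableofcontents

\section{Introduction}

The two-phase Stefan problem describes a liquid and a solid separated by an interface whose velocity is the jump of the heat flux. We study it in the controlled form considered by Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite{AFLS}. Fix $d_l,d_r>0$, $0<\ell_l<\ell_r<L$ and a pair $\omega=(\omega_l,\omega_r)$ of nonempty intervals
\[
\omega_l=(\alpha_1,\alpha_2)\Subset(0,\ell_l),\qquad \omega_r=(\beta_1,\beta_2)\Subset(\ell_r,L).
\]
The system is
\begin{equation}\label{stefan}
\left\{\begin{array}{ll}
u_t-d_lu_{xx}=h_l1_{\omega_l}&\text{in } Q_l=\{0<x<\ell(t),\ 0<t<T\},\\[2pt]
v_t-d_rv_{xx}=h_r1_{\omega_r}&\text{in } Q_r=\{\ell(t)<x<L,\ 0<t<T\},\\[2pt]
u(0,t)=u(\ell(t),t)=v(\ell(t),t)=v(L,t)=0&\text{in }(0,T),\\[2pt]
\ell'(t)=d_rv_x(\ell(t),t)-d_lu_x(\ell(t),t)&\text{in }(0,T),\\[2pt]
(u,v,\ell)|_{t=0}=y_0 .
\end{array}\right.
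\end{equation}
A \emph{state} is a triple $y_0=(u_0,v_0,\ell_0)$ with $\ell_0\in(\ell_l,\ell_r)$, $u_0\in H^1_0(0,\ell_0)$ and $v_0\in H^1_0(\ell_0,L)$. Solutions are strong solutions in the sense of \cite{AFLS}: $\ell\in H^1(0,T)$ takes values in $(\ell_l,\ell_r)$, $u,u_x,u_{xx},u_t\in L^2(Q_l)$ and $v,v_x,v_{xx},v_t\in L^2(Q_r)$. As in that paper, the controlled temperatures may change sign. A solution is \emph{free} if $h_l=h_r=0$.

It is proved in \cite{AFLS} that $(0,0,\ell_T)$ can be reached from nearby states. This is presented there as a partial answer to a broader question: can the temperature and the interface both be driven to prescribed targets in finite time? Our aim is to determine the targets for which this is possible.

Let $\mathcal R(y_0,T)$ be the set of states reached at time $T$ with controls in $L^2$. Let $\mathcal R_c(y_0,T)$ be the subset reached with controls that vanish for $x$ outside some compact subset of $\omega_l\cup\omega_r$. Two kinds of conditions enter their description.

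The first kind is algebraic. To germs $U,V$ of real analytic functions at $\ell_T$ we associate the formal power series in $(x-\ell_T,\tau)$
\[
\mathsf u(x,\tau)=\sum_{j\ge0}\frac{(d_l\tau)^j}{j!}U^{(2j)}(x),\qquad
\mathsf v(x,\tau)=\sum_{j\ge0}\frac{(d_r\tau)^j}{j!}V^{(2j)}(x).
\]
The pair $(U,V)$ is \emph{compatible} if there is a formal series $\lambda(\tau)=\ell_T+\lambda_1\tau+\cdots$ such that
\begin{equation}\label{compat}
\mathsf u(\lambda(\tau),\tau)=\mathsf v(\lambda(\tau),\tau)=0,\qquad
\lambda'(\tau)=(d_r\mathsf v_x-d_l\mathsf u_x)(\lambda(\tau),\tau).
\end{equation}
The last equation determines $\lambda$ recursively, so \eqref{compat} is a sequence of polynomial identities among the derivatives of $U$ and $V$ at $\ell_T$. The first are $U=V=0$ and $d_lU''+\lambda_1U'=d_rV''+\lambda_1V'=0$, where $\lambda_1=d_rV'-d_lU'$.

The second kind is holomorphy. Denote by $D(p,q)=\{z\in\mathbb C:|\im z|<\min(\re z-p,q-\re z)\}$ the open square with diagonal $(p,q)$. Given $\ell_T\in(\ell_l,\ell_r)$, put
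\begin{gather*}
a=\frac{\ell_T-\alpha_2}{\sqrt{d_l}},\qquad b=\frac{\beta_1-\ell_T}{\sqrt{d_r}},\\
D_l=D\big(\alpha_2,\ \ell_T+\sqrt{d_l}\min(a,b)\big),\qquad
D_r=D\big(\ell_T-\sqrt{d_r}\min(a,b),\ \beta_1\big).
\end{gather*}
Let $\mathcal S(\omega)$ be the set of states $(u_T,v_T,\ell_T)$ with the following properties:
\begin{itemize}
\item[(S1)] $u_T|_{(\alpha_2,\ell_T)}$ and $v_T|_{(\ell_T,\beta_1)}$ extend to holomorphic functions $U$ in $D_l$ and $V$ in $D_r$;
\item[(S2)] $(U,V)$ is compatible;
\item[(S3)] $u_T|_{(0,\alpha_1)}$ and $v_T|_{(\beta_2,L)}$ extend to holomorphic functions in $D(-\alpha_1,\alpha_1)$ and $D(\beta_2,2L-\beta_2)$, odd about $0$ and $L$ respectively.
\end{itemize}
For pairs of nonempty open intervals, $\omega'\Subset\omega$ means $\omega_l'\Subset\omega_l$ and $\omega_r'\Subset\omega_r$. We can now state the main theorem.

\begin{thm}\label{main}
For every state $y_0$ and every $T>0$,
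\[
\bigcup_{\omega'\Subset\omega}\mathcal S(\omega')=\mathcal R_c(y_0,T)\subset\mathcal R(y_0,T)\subset\mathcal S(\omega).
\]
\end{thm}

\begin{remark}
There is no smallness or sign assumption, and $\mathcal R_c$ depends neither on $y_0$ nor on $T$. In particular, any state can be driven in any time to $(0,0,\ell_T)$ for any $\ell_T\in(\ell_l,\ell_r)$, which makes \cite[Theorem 1]{AFLS} global. It can also be driven to the value of any free solution at any positive time.
\end{remark}

The infinitely many conditions in (S2) can be solved. The reflection $(u,v,\ell)\mapsto(-v(L-\cdot),-u(L-\cdot),L-\ell)$ exchanges the roles of the two phases, so it suffices to consider $a\le b$.

\begin{thm}\label{graph}
Assume $a\le b$. Let $V\not\equiv0$ be holomorphic in $D_r$ and real on the real axis. There is a germ $U$ such that $(U,V)$ is compatible if and only if $\ell_T$ is a zero of odd order of $V$. In that case $U$ is unique, and it extends holomorphically to $D_l$.
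\end{thm}

\begin{remark}
Apply this to a pair $\omega'$ slightly smaller than $\omega$. It follows that, when $a\le b$, every real function that is holomorphic near $\overline{D_r}$ and changes sign at $\ell_T$ is a reachable solid temperature on $(\ell_T,\beta_1)$. Once it is chosen, there is only one possible liquid temperature on $(\alpha_2,\ell_T)$, although the liquid has a control of its own.
\end{remark}

With $h_r=0$, a solid temperature $v_0\le0$, $v_0\not\equiv0$, cannot be driven to zero \cite[Theorem 4]{AFLS}. Our third result shows that, for confined trajectories with the physical signs and in large time, this is the only obstruction.

\begin{thm}\label{one}
Let $y_0$ be a state with $v_0\le0$, $v_0\not\equiv0$. Let $(\bar u,\bar v,\bar\ell)$ be a free solution on $[0,\infty)$ such that $\bar u\ge0$, $\bar v\le0$, $\bar v(\cdot,0)\not\equiv0$ and $\bar\ell$ stays in a compact subset of $(\ell_l,\ell_r)$. There is $T_*$ such that, for every $T\ge T_*$, some $h_l\in L^2(\omega_l\times(0,T))$ drives $y_0$ to $(\bar u,\bar v,\bar\ell)|_{t=T}$ with $h_r=0$.
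\end{thm}

A waiting time is needed in general, because the maximum principle imposes $\|\bar v(\cdot,T)\|_\infty\le\|v_0\|_\infty$.

We now place these results among earlier ones. Besides \cite{AFLS}, the closest work on Stefan problems is the local controllability to trajectories of the one-phase problem \cite{BFS} and the stabilization of the two-phase problem by one boundary control \cite{KK}. The idea of prescribing the interface and solving the heat equation sideways is classical \cite{Hill}. It underlies the flatness approach to Stefan problems \cite{DPRM,CLT}. We also borrow from \cite{MRR1} the scheme of a free evolution followed by a Gevrey interpolation of Cauchy data.

For the linear heat equation on an interval, Martin, Rosier and Rouchon \cite{MRR2} related the reachable states to holomorphic functions. Dard\'e and Ervedoza \cite{DE} showed that the square is the sharp domain, and Hartmann and Orsoni \cite{HO} identified the reachable space with its Bergman space. Distributed controls are treated in \cite{CR}. The sharp Gevrey class of the outputs that can be tracked was found by Davron and Lissy \cite{DL}. For semilinear equations on a fixed domain, small holomorphic states are known to be reachable from small data \cite{LR,ELT,ETS}. We know of no earlier characterization of the reachable states of a Stefan problem.

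Three features distinguish the present situation.
\begin{itemize}
\item The interface is unknown and the data are large. To find the right squares we need the exact constant in the Gevrey estimates of $\ell$. We obtain it in Banach algebras whose norms can be made close to the supremum norm without changing that constant.
\item If $a<b$, the interface may be too rough for the sideways problem to be solvable as far as $\omega_r$. We therefore construct the solid temperature first and define the interface as one of its nodal curves. The zero may be degenerate.
\item With one control, the solid can be influenced only through the motion of its boundary. Nodal curves turn this into a linear problem as well.
\end{itemize}

Section \ref{s2} collects the linear tools and Section \ref{s3} contains the two regularity results for the interface. Theorems \ref{main} and \ref{graph} are proved in Section \ref{s4}, and Theorem \ref{one} in Section \ref{s5}. Section \ref{s6} discusses boundary controls and what remains open.

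\section{Preliminaries}\label{s2}

\subsection{Well-posedness and smoothness}\label{smooth}

By \cite[Proposition 1]{AFLS}, for any state and any $L^2$ controls, \eqref{stefan} has a unique solution on some interval $[0,\widehat T]$. The value of a solution at any time is a state. Hence a solution on $[0,T]$ can be continued slightly beyond $T$ with zero controls. Throughout, we write
\[
f(t)=u_x(\ell(t),t),\qquad g(t)=v_x(\ell(t),t).
\]

For $t>0$, the function $\ell$ is $C^\infty$, and $u,v$ are $C^\infty$ up to the interface. We recall the usual bootstrap; all spaces are local in $t>0$ and near $y=0$. The function $W(y,t)=u(\ell(t)+y,t)$ belongs to $L^\infty(H^1)$ and solves $W_t-d_lW_{yy}=\ell'W_y$, $W(0,t)=0$. If $\ell'\in L^p$, maximal regularity gives $W\in L^p(H^2)\cap W^{1,p}(L^2)$. Since $|f|^2\le C\|W\|_{H^1}\|W\|_{H^2}$, and similarly for $g$, we get $\ell'\in L^{2p}$. Starting from $p=2$ we arrive at $p=8$, where $W_y$ and $\ell'$ are H\"older continuous. Repeated Schauder estimates finish the argument. The bounds depend only on the $L^\infty(H^1)$ norms of $u,v$ and the $L^2$ norm of $\ell'$ on a larger time interval.

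\subsection{Three Gevrey norms}

For an interval $J$, $\rho>0$ and $f\in C^\infty(J)$, let
\[
[f]_{\rho,J}=\sup_{n\ge0}\ \frac{(\rho^2/8)^n}{n!^2}\ \sup_J|f^{(n)}| .
\]
The \emph{depth} $\varrho_f(t)\in[0,\infty]$ is the supremum of the $\rho$ such that $[f]_{\rho,J}<\infty$ for some neighborhood $J$ of $t$. It is lower semicontinuous in $t$. We have $[fg]_{\rho,J}\le3[f]_{\rho,J}[g]_{\rho,J}$, because $\sum_k\binom nk^{-1}\le3$, and $[f']_{\rho,J}\le C[f]_{\rho',J}$ for $\rho<\rho'$. Thus the depth of a sum or product is at least the smaller of the two depths, and $\varrho_{f'}=\varrho_f$. Analytic functions and Gevrey functions of order $3/2$ have infinite depth. All cutoff functions of $t$ below are Gevrey of order $3/2$, with values in $[0,1]$.

For $f(t)=\int_\R\hat f(\xi)e^{i\xi t}d\xi$, let
\[
|f|_\rho=\int_\R|\hat f(\xi)|\,e^{\rho\sqrt{|\xi|/2}}\,d\xi .
\]
The square root is subadditive, so $|fg|_\rho\le|f|_\rho|g|_\rho$.

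\begin{lem}\label{fourier}
One has $[f]_{\rho,\R}\le|f|_\rho$. If $f$ is supported in a compact interval $J$ and $\rho<\rho'$, then $|f|_\rho\le C(J,\rho,\rho')[f]_{\rho',J}$.
\end{lem}

\begin{proof}
Recall that $(2n)!\le4^nn!^2\le(2n+1)!$. The first claim follows from $|\xi|^n\le(2n)!(2/\rho^2)^ne^{\rho\sqrt{|\xi|/2}}$. For the second, integration by parts gives $|\xi|^n|\hat f(\xi)|\le C[f]_{\rho',J}(2n+1)!(2/\rho'^2)^n$. Take $\rho<\rho_1<\rho'$, multiply by $(\rho_1^2/2)^n/(2n)!$ and sum. The result is $|\hat f(\xi)|\cosh(\rho_1\sqrt{|\xi|/2})\le C[f]_{\rho',J}$, which suffices.
\end{proof}

The third norm is meant for nonlinear equations. Given $J$, $\rho$, an integer $N\ge0$ and a continuous weight $\vartheta:J\to(0,1]$, set
\begin{equation}\label{alg}
\|f\|=\sum_{n\ge0}\frac{m_n}{n!}\sup_J\vartheta^n|f^{(n)}|,\qquad m_n=\prod_{j=1}^n\frac{\rho^2/8}{N+j}.
\end{equation}
Since $m_{j+k}\le m_jm_k$, Leibniz's rule shows that the real smooth functions of finite norm form a Banach algebra $\mathcal G$, with $\|1\|=1$. For $n\ge1$ we have $N+1\le\binom{N+n}{n}\le(n+1)^N$. Therefore
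\begin{align}
\|f\|&\le\sup_J|f|+\frac{C(\rho,\rho')}{N+1}\,[f]_{\rho',J}\qquad(\rho'>\rho),\label{up}\\
\vartheta^n|f^{(n)}|&\le\|f\|\,(n+1)^N\,n!^2\,(8/\rho^2)^n.\label{down}
\end{align}
By \eqref{up}, a large $N$ brings the norm close to the supremum norm. By \eqref{down}, this costs only a polynomial factor, which does not affect the depth.

\subsection{Caloric functions}

A function is \emph{$d$-caloric} if it solves $w_t=dw_{xx}$. The three lemmas of this subsection are versions of known facts (see \cite{Hill,MRR2,DE,DL}); we prove them in the form needed here.

Let $K(x,t)=(4\pi dt)^{-1/2}e^{-x^2/(4dt)}$ for $t>0$ and $K=0$ for $t\le0$. For $\re z>|\im z|$,
\[
K(\pm z,t)=\frac1{4\pi}\int_\R e^{i\xi t-z\sqrt{i\xi/d}}\,\frac{d\xi}{\sqrt{i\xi d}} .
\]
Lemma \ref{fourier} then gives, for $\eta>0$,
\begin{equation}\label{kernel}
[K(z,\cdot)]_{\rho,\R}+[K_x(z,\cdot)]_{\rho,\R}\le C(d,\eta)\qquad\text{if }\ |\re z|-|\im z|\ge\sqrt d\,\rho+\eta .
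\end{equation}

\begin{lem}\label{interior}
Let $w$ be $d$-caloric in $(p,q)\times I$, where $I$ is an open interval. Then each $w(\cdot,t)$ extends holomorphically to $D(p,q)$. If $\sqrt d\,\rho<\min(x_0-p,q-x_0)$ and $J\subset I$ is a compact interval, the coefficients of $w(x,t)=\sum_iw_i(t)(x-x_0)^i$ satisfy
\[
[w_i]_{\rho,J}\le C\delta^{-i}\sup_{\mathcal K}|w| ,
\]
where $C,\delta>0$ and the compact set $\mathcal K\subset(p,q)\times I$ are independent of $w$ and $i$.
\end{lem}

\begin{proof}
Let $\theta\in C_c^\infty(p,q)$ equal $1$ on $[p',q']$, with $p',q'$ close to $p,q$. Write Duhamel's formula for $\theta w$, starting at a time $t_0\in I$ with $t_0<\min J$. The contribution of the initial value is holomorphic in $(x,t)\in\mathbb C\times\{\re t>t_0\}$. The source $-d(\theta''w+2\theta'w_x)$ vanishes on $[p',q']$, so its contribution is holomorphic in $x\in D(p',q')$ and is estimated by \eqref{kernel}. This bounds $[w(x,\cdot)]_{\rho,J}$ for complex $x$ with $|x-x_0|\le\delta$. Cauchy's formula gives the estimate of $w_i$.
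\end{proof}

\begin{lem}\label{side}
Let $\ell,f$ be real functions of positive depth on an open interval $I$. In the open set
\[
\big\{(x,t):\ t\in I,\ |x-\ell(t)|<\sqrt d\,\min(\varrho_\ell(t),\varrho_f(t))\big\}
\]
there is a $d$-caloric function $w=E_d[\ell,f]$ with $w(\ell(t),t)=0$ and $w_x(\ell(t),t)=f(t)$. Moreover:
\begin{itemize}
\item[(i)] Suppose another $d$-caloric function, defined on at least one side of the curve and smooth up to it, has these data for $t$ in an open subinterval. Then it equals $w$ on the horizontal segments issuing from that part of the curve on which both are defined.
\item[(ii)] If functions $\tilde f,\tilde c$ on $\R$ coincide with $f,\ell'$ near $t$ and have finite norms $|\cdot|_\rho$, then
\[
|w_x(x,t)|\le|\tilde f|_\rho\exp\big(\rho|\tilde c|_\rho/\sqrt d\big)\qquad\text{for }|x-\ell(t)|<\sqrt d\,\rho .
\]
\end{itemize}
\end{lem}

\begin{proof}
The difference of two solutions, extended by zero across the curve, is caloric in the sense of distributions. It is therefore analytic in $x$, and so it vanishes. This proves (i) and reduces existence to a construction that is local in time.

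By scaling $x$, take $d=1$. Fix $t_0$ and $\rho<\min(\varrho_\ell(t_0),\varrho_f(t_0))$. Multiplying $f,\ell'$ by a cutoff and using Lemma \ref{fourier}, we get $\tilde f,\tilde c$ as in (ii) near $t_0$. Let $\mathcal C(y)$ be the Fourier multiplier $\cosh(y\sqrt{i\xi})$. It satisfies $|\mathcal C(y)\phi|_{r-|y|}\le|\phi|_r$. Solve
\[
Z(y)=\mathcal C(y)\tilde f-\int_0^y\mathcal C(y-s)\big(\tilde c\,Z(s)\big)\,ds,\qquad|y|<\rho,
\]
by a Neumann series. Its $k$-th term has $|\cdot|_{\rho-|y|}$ norm at most $|\tilde f|_\rho(|y||\tilde c|_\rho)^k/k!$. The series thus converges and obeys the bound in (ii). Put $W(y)=\int_0^yZ(s)\,ds$. Since $\mathcal C'(y)=\partial_t\int_0^y\mathcal C(s)\,ds$, differentiation gives $W_{yy}=W_t-\tilde cW_y$. Hence $w(x,t)=W(x-\ell(t),t)$ is the required function for $t$ near $t_0$.
\end{proof}

\begin{lem}\label{ext}
Let $H$ be holomorphic near $\overline{D(p,q)}$ and real on $(p,q)$, and let $T\in\R$. There is a real $d$-caloric function $w$ in $(p,q)\times\R$ with $w(\cdot,T)=H$ that is real analytic in $(x,t)$ for $t\ne T$. If $H$ is odd about $(p+q)/2$, then $w$ can be chosen odd.
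\end{lem}

\begin{proof}
Take $T=0$. Let $\Gamma_1,\dots,\Gamma_4$ be the positively oriented sides of the square and $\nu_j$ their outer unit normals, so that $\nu_j^2=\pm i$. Define
\[
w(x,t)=\frac1{2\pi i}\sum_{j=1}^4\int_{\Gamma_j}H(z)\int_0^{\bar\nu_j\infty}e^{\mu(x-z)+d\mu^2t}\,d\mu\,dz .
\]
On the $j$-th ray, $\mu^2$ is imaginary and $\re\mu(x-z)$ equals $-|\mu|$ times the distance from $x$ to the line containing $\Gamma_j$. Thus $w$ is smooth and caloric. At $t=0$ the inner integral is $1/(z-x)$, so $w(\cdot,0)=H$.

Near a point $(x_0,t_0)$ with $t_0\ne0$, rotate each ray by a small angle in the direction that makes $\re(\mu^2t_0)<0$. The integrals do not change, and they now converge for complex $(x,t)$ near $(x_0,t_0)$. This proves analyticity. Finally, take the real part and, if appropriate, the odd part.
\end{proof}

\section{Sharp regularity of the interface}\label{s3}

\subsection{A Gevrey estimate for the fluxes}

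Analyticity of the free boundary is classical for the uncontrolled Stefan problem; see \cite{Fr2}. The next result quantifies the regularity that remains when arbitrary sources act at a given distance. We allow a slightly more general interface law, for use in Section \ref{s5}.

\begin{prop}\label{reg}
Let $\ell:I\to(p,q)$ be smooth on an open interval $I$. Let $u$ be $d_l$-caloric in $\{p<x<\ell(t)\}$ and $v$ be $d_r$-caloric in $\{\ell(t)<x<q\}$, both smooth up to the curve and zero on it. Assume that
\[
\ell'=\varphi+\kappa_1f+\kappa_2g,
\]
where $\kappa_1,\kappa_2$ are constants and $\varphi$ has infinite depth. Then the depths of $\ell,f,g$ at $t$ are at least
\[
\min\Big(\frac{\ell(t)-p}{\sqrt{d_l}},\ \frac{q-\ell(t)}{\sqrt{d_r}}\Big).
\]
More precisely, suppose that $\ell-p\ge\sqrt{d_l}\,\rho+5\delta$ and $q-\ell\ge\sqrt{d_r}\,\rho+5\delta$ on $J_1=[t_1-\tau,t_1]\subset I$, with $\rho,\delta,\tau>0$. Then
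\begin{equation}\label{gev}
|f^{(n)}(t_1)|+|g^{(n)}(t_1)|\le C(n+1)^N\,n!^2\,(8/\rho^2)^n\qquad(n\ge0).
\end{equation}
Here $C$ and $N$ depend only on $\rho,\delta,\tau,d_l,d_r$ and on upper bounds for $|\kappa_i|$, for $[\varphi]_{2\rho,J_1}$, and for $|u|,|u_x|,|v|,|v_x|$ in $[p+\delta,q-\delta]\times J_1$.
\end{prop}

\begin{proof}
It suffices to prove \eqref{gev}. Let $0<\eps\le\min(1,\tau,\delta^2/9)$, to be fixed later, and translate time so that $t_1=\eps$. The constants $C,M$ below depend only on the quantities listed in the statement, and not on $\eps$.

\emph{Step 1: integral equations.} Let $\theta(x)$ be smooth, equal to $1$ on $[p+2\delta,q-2\delta]$ and supported in $[p+\delta,q-\delta]$. Write $d=d_l$ and extend $u$ by zero to $x>\ell(t)$. Duhamel's formula reads
\[
\theta u=P^0+P^1+d\int_0^tK(x-\ell(s),t-s)f(s)\,ds .
\]
Here $P^0$ is the heat flow of the Lipschitz function $\theta u(\cdot,0)$, and $P^1$ is the convolution of $K$ with a bounded source supported in $[p+\delta,p+2\delta]\times[0,\eps]$. Put $P=P^0+P^1$.

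Differentiate in $x$ and average the two one-sided limits at $x=\ell(t)$. The left side gives $f(t)/2$, and the jump terms of the single layer potential cancel (see \cite[Chapter 8]{Fr1}). After the substitution $s=\sigma t$ we obtain
\begin{equation}\label{volterra}
f(t)=2P_x\big(\ell(0)+tc_0(t),t\big)-\sqrt{\frac{t}{4\pi d}}\int_0^1c_\sigma(t)\,e^{-(1-\sigma)tc_\sigma(t)^2/(4d)}f(\sigma t)\,\frac{d\sigma}{\sqrt{1-\sigma}},
\end{equation}
where $c_\sigma(t)$ is the difference quotient of $\ell$ between $\sigma t$ and $t$, that is,
\begin{equation}\label{csigma}
c_\sigma(t)=\frac1{1-\sigma}\int_\sigma^1(\varphi+\kappa_1f+\kappa_2g)(st)\,ds .
\end{equation}
The function $g$ satisfies the same equation with $d=d_r$, its own $P$, and the opposite sign before the integral. From now on the two functions $P$ are regarded as given.

\emph{Step 2: the algebra.} In \eqref{alg} take $J=(0,\eps]$, $\vartheta(t)=t/\eps$ and $N\ge\rho^2/(2\eps)$, so that $m_n\le(\eps/4)^n$. With this weight, the dilations $\phi\mapsto\phi(\sigma\,\cdot)$, $0<\sigma\le1$, have norm at most $1$ on $\mathcal G$. (The use of dilations to gain time regularity is familiar from \cite{An}.)

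Let $\Sigma$ be the union of the complex discs with center $t\in J$ and radius $t/2$. If $\phi$ is holomorphic in $\Sigma$, Cauchy's inequalities give
\begin{equation}\label{sector}
\|\phi\|\le2\sup_\Sigma|\phi|.\qquad\text{In particular, }\ \|t\|\le3\eps\ \text{ and }\ \|\sqrt t\|\le3\sqrt\eps .
\end{equation}

\emph{Step 3: the given term.} We claim that, for $|z|<\eps^{-1/2}$,
\begin{equation}\label{pik}
2P_x(\ell(0)+tz,t)=\sum_{k\ge0}\pi_k(t)z^k\qquad\text{with }\ \|\pi_k\|\le M\eps^{k/2}.
\end{equation}
For $t\in\Sigma$ and complex $|z|\le\eps^{-1/2}$ we have $|\arg t|\le\pi/6$ and $|t||z|^2\le3/2$. Expanding $(x+tz)^2/t$, we find $\int_\R|K(x+tz,t)|\,dx\le C$. Since $P^0_x(\cdot,0)$ is bounded, $P^0_x(\ell(0)+tz,t)$ is holomorphic and bounded by $C$ for these $(z,t)$. Cauchy's inequalities in $z$ and \eqref{sector} prove the claim for $P^0$.

For complex $x$ with $|x-\ell(0)|\le\delta$, and real $x'\le p+2\delta$, we have $\re(x-x')-|\im x|\ge\sqrt d\,\rho+\delta$. By \eqref{kernel}, $[P^1_x(x,\cdot)]_{\rho',\R}\le C$ with $\rho'=\rho+\delta/(2\sqrt d)$. By \eqref{up}, the Taylor coefficients $p_k(t)$ of $P^1_x$ at $x=\ell(0)$ satisfy $\|p_k\|\le C\delta^{-k}$. Hence $\|t^kp_k\|\le C(3\eps/\delta)^k\le C\eps^{k/2}$, and \eqref{pik} follows.

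\emph{Step 4: a fixed point.} Enlarge $M$ so that \eqref{pik} holds for both phases and $|f|,|g|\le M$. The right sides of the two equations \eqref{volterra}, with \eqref{csigma}, define a map on pairs $(f,g)$. Consider it on the set $\{\|f\|,\|g\|\le2M\}\subset\mathcal G^2$. There $c_\sigma$ is bounded in $\mathcal G$ and Lipschitz in $(f,g)$, uniformly in $\sigma$ and $\eps$. By \eqref{sector} and \eqref{pik}, each component of the map is $\pi_0$ plus a term whose norm and Lipschitz constant are at most $C\sqrt\eps$, once $\eps$ is small. We fix $\eps$ so that the map is a contraction of this set into itself.

The same estimates hold with the supremum norm in place of $\|\cdot\|$. So there is only one fixed point among pairs of continuous functions bounded by $2M$. The actual pair $(f,g)$ is therefore the fixed point in $\mathcal G^2$. Evaluating \eqref{down} at $t=\eps$ gives \eqref{gev}.
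\end{proof}

\begin{cor}\label{entire}
In Proposition \ref{reg}, assume that $(p,q)=(0,L)$ and that $u,v$ are continuous up to $x=0$ and $x=L$, respectively, and vanish there. Then $u,v$ extend to caloric functions on $\R\times I$, odd about $0$ and $L$. The functions $\ell,f,g,u_x(0,\cdot),v_x(L,\cdot)$ have infinite depth.
\end{cor}

\begin{proof}
Fix $t\in I$. Let $\varrho>0$ be the smallest of the depths of $\ell,f,g$ at $t$, and let $0<\rho<\varrho$. For times near $t$, Lemma \ref{side} and odd reflection extend $u$ to $|x|<\ell(t)+\sqrt{d_l}\,\rho$ and $v$ to $|x-L|<L-\ell(t)+\sqrt{d_r}\,\rho$. Applying Proposition \ref{reg} to the extensions gives
\[
\varrho\ge\rho+2\min\big(\ell(t)/\sqrt{d_l},\,(L-\ell(t))/\sqrt{d_r}\big).
\]
Since $\rho<\varrho$ is arbitrary, $\varrho=\infty$. Lemmas \ref{side} and \ref{interior} give the other claims.
\end{proof}

The corollary applies to free solutions for $t>0$. Taking $u=0$ and $\kappa_1=\kappa_2=0$, it also applies to the Dirichlet problem in $\{\ell(t)<x<L\}$ when $\ell$ is a given function of infinite depth.

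\subsection{Nodal curves of caloric functions}

\begin{prop}\label{nodal}
Let $w$ be real and $d$-caloric in $(p,q)\times I$. Assume that $w(\cdot,t_0)$ vanishes at $x_0$ to finite order $m\ge0$. Call a formal series $\lambda(t)=x_0+\lambda_1(t-t_0)+\cdots$ a formal zero if substituting $x=\lambda(t)$ annihilates the Taylor series of $w$ at $(x_0,t_0)$.
\begin{itemize}
\item[(i)] If $m$ is even, there is no formal zero.
\item[(ii)] If $m$ is odd, there is a smooth function $\gamma$ near $t_0$ with $\gamma(t_0)=x_0$, $w(\gamma(t),t)=0$, and $w_x(\gamma(t),t)\ne0$ for $t\ne t_0$. Its Taylor series is the only formal zero. The depths of $\gamma$ and $w_x(\gamma(\cdot),\cdot)$ at $t_0$ are at least $\min(x_0-p,q-x_0)/\sqrt d$.
\end{itemize}
\end{prop}

\begin{proof}
Take $x_0=t_0=0$, and write $H=w(\cdot,0)$ and $w=\sum_iw_i(t)x^i$. The equation gives
\[
w_i^{(j)}(0)=d^jH^{(i+2j)}(0)/i!,
\]
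which is zero for $i+2j<m$. If $m=2k$, then $w_0$ vanishes to order exactly $k$, whereas $t^iw_i=O(t^{k+1})$ for $i\ge1$. This proves (i).

Let $m=2k+1$. Now $t^iw_i=O(t^{k+1})$ for all $i$, so the functions $\psi_i=t^{i-k-1}w_i$ are smooth and
\[
w(tz,t)=t^{k+1}\Psi(z,t),\qquad w_x(tz,t)=t^k\Psi_z(z,t),\qquad\Psi(z,t)=\sum_{i\ge0}\psi_i(t)z^i ,
\]
for bounded $z$ and small $t$. We have $\psi_i(0)=0$ for $i\ge2$ and $A:=\psi_1(0)=d^kH^{(m)}(0)/k!\ne0$. Thus $\Psi(z,0)=A(z-z_0)$ for some real $z_0$. The implicit function theorem gives a unique smooth germ $z(t)$ with $\Psi(z(t),t)=0$, and its formal version gives a unique formal solution. Set $\gamma(t)=tz(t)$. Only the claim on the depths remains to be proved.

Let $\rho<\rho'<\rho''<\min(-p,q)/\sqrt d$. By Lemma \ref{interior}, $[w_i]_{\rho'',J_0}\le C\delta^{-i}$ on a fixed interval $J_0$ around $0$. For $i\le k$ and $j=k+1-i$, Taylor's formula gives
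\[
\psi_i(t)=\frac1{(j-1)!}\int_0^1(1-s)^{j-1}w_i^{(j)}(st)\,ds .
\]
Hence $[\psi_i]_{\rho',J_0}<\infty$ for $i\le k+1$. In \eqref{alg} take $J=[-\eps,\eps]$ and $\vartheta=1$. By \eqref{up}, $\|t\|$ and $\|\psi_i-\psi_i(0)\|$, $i\le k+1$, tend to zero as $\eps\to0$ and $N\to\infty$. For $i\ge k+2$ we have $\|\psi_i\|\le C\delta^{-i}\|t\|^{i-k-1}$. We can therefore choose $\eps$ and $N$ so that
\[
\sum_{i\ge0}(i+1)\,\|\psi_i-\psi_i(0)\|\,(|z_0|+1)^i\le|A|/2 .
\]
Then
\[
z\longmapsto z-A^{-1}\Psi(z,\cdot)=z_0-A^{-1}\sum_i(\psi_i-\psi_i(0))z^i
\]
is a contraction of the ball $\|z-z_0\|\le1$ of $\mathcal G$ into itself. Its fixed point agrees with $z(t)$ near $0$, and $\Psi_z(z(\cdot),\cdot)=\sum i\psi_iz^{i-1}$ also lies in $\mathcal G$. By \eqref{down}, both functions have depth at least $\rho$ at $0$.
\end{proof}

\section{The reachable set with two controls}\label{s4}

\subsection{Necessary conditions}\label{nec}

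Let a solution reach $(u_T,v_T,\ell_T)$ at time $T$, and continue it beyond $T$. Odd reflection at $x=0$ and $x=L$, followed by Lemma \ref{interior}, gives (S3).

Apply Proposition \ref{reg} with $(p,q)=(\alpha_2,\beta_1)$. The depths of $\ell,f,g$ at $T$ are at least $\min(a,b)$. Let $\rho<\min(a,b)$. By Lemma \ref{side}, for $t$ near $T$ the function $u$ extends calorically to $\alpha_2<x<\ell_T+\sqrt{d_l}\,\rho$, and $v$ extends to $\ell_T-\sqrt{d_r}\,\rho<x<\beta_1$. Using Lemma \ref{interior} and letting $\rho\uparrow\min(a,b)$, we get (S1).

The Taylor series of these extensions at $(\ell_T,T)$ are $\mathsf u$ and $\mathsf v$, with $\tau=t-T$. So the Taylor series of $\ell$ satisfies \eqref{compat}, and (S2) holds. This proves $\mathcal R(y_0,T)\subset\mathcal S(\omega)$. Controls with compact support are supported in some $\omega'\Subset\omega$. The same argument therefore gives $\mathcal R_c(y_0,T)\subset\bigcup_{\omega'\Subset\omega}\mathcal S(\omega')$.

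\subsection{Solving the compatibility conditions}

We start with a formal uniqueness property. If $\mathsf u(\lambda(\tau),\tau)=0$, the series $W(y,\tau)=\mathsf u(\lambda(\tau)+y,\tau)$ satisfies $d_lW_{yy}=W_\tau-\lambda'W_y$ and $W(0,\tau)=0$. This determines its coefficients in $y$ recursively from $W_y(0,\tau)$. Consequently,
\begin{equation}\label{formal}
\text{the two series $\lambda(\tau)$ and $\mathsf u_x(\lambda(\tau),\tau)$ determine the germ $U$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{graph}]
Let $0<\rho<a$. Since $a\le b$, Lemma \ref{ext} provides a $d_r$-caloric function $\tilde v$ in the strip $|x-\ell_T|<\sqrt{d_r}\,\rho$ with $\tilde v(\cdot,0)=V$. Its Taylor series is $\mathsf v$. If $V$ vanishes to even order $m\ge0$, Proposition \ref{nodal}(i) excludes \eqref{compat}.

If the order is odd, let $\gamma$ be the curve given by Proposition \ref{nodal}(ii), and set $f=(d_r\tilde v_x(\gamma,\cdot)-\gamma')/d_l$. Both functions have depth at least $\rho$ at $0$. Then $U=E_{d_l}[\gamma,f](\cdot,0)$ is compatible with $V$. By Lemma \ref{interior}, it is holomorphic in $D(\ell_T-\sqrt{d_l}\,\rho,\ell_T+\sqrt{d_l}\,\rho)$.

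For any germ compatible with $V$, the series $\lambda$ must be the unique formal zero of $\mathsf v$. The last equation in \eqref{compat} then fixes $\mathsf u_x(\lambda(\tau),\tau)$, and \eqref{formal} gives uniqueness. In particular $U$ does not depend on $\rho$, and we can let $\rho\uparrow a$.
\end{proof}

\subsection{Construction of the controls}\label{suff}

We now complete the proof of Theorem \ref{main}. Let $(u_T,v_T,\ell_T)\in\mathcal S(\omega'')$ with $\omega''\Subset\omega$. Choose $\omega''\Subset\omega'\Subset\omega$, and mark with a prime the quantities associated with $\omega'$. The four extensions in (S1) and (S3) are holomorphic near the \emph{closures} of the squares associated with $\omega'$. By symmetry, assume $a'\le b'$. Let $\lambda$ be the series in \eqref{compat}.

\emph{Step 1: the interface near the final time.} We construct a $d_r$-caloric function $\tilde v$ in the strip $(\ell_T-\sqrt{d_r}\,a',\beta_1')\times\R$, with $\tilde v(\cdot,T)=V$, and a curve $\ell^1$ defined near $T$ on which $\tilde v$ vanishes.
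\begin{itemize}
\item If $V\not\equiv0$, take $\tilde v$ from Lemma \ref{ext}. It has the formal zero $\lambda$, so case (ii) of Proposition \ref{nodal} applies. Let $\ell^1$ be the resulting nodal curve.
\item If $V\equiv0$ and $U\not\equiv0$, take $\tilde v=0$. Let $\ell^1$ be the nodal curve obtained in the same way from $U$, on the strip $|x-\ell_T|<\sqrt{d_l}\,a'$.
\item If $U\equiv V\equiv0$, take $\tilde v=0$ and $\ell^1\equiv\ell_T$.
\end{itemize}
Set $g^1=\tilde v_x(\ell^1,\cdot)$. In every case, $\ell^1$ has Taylor series $\lambda$ at $T$, and $\ell^1,g^1$ have depth at least $a'$ at $T$. They are analytic for $t\ne T$ near $T$, by Lemma \ref{ext} and the analytic implicit function theorem, since the zeros are simple there. We restrict them to a neighborhood of $T$ on which $\ell^1\in(\ell_l,\ell_r)$.

\emph{Step 2: the solution between the control regions.} Let $(u^0,v^0,\ell^0)$ be the free solution issued from $y_0$, defined for a short time, and let $f^0,g^0$ be its fluxes. Corollary \ref{entire} applies to it. Choose cutoffs $\chi_0,\chi_1$ with disjoint supports, equal to $1$ near $0$ and near $T$, and supported where $\ell^0$ and $\ell^1$ are defined. Put
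\[
\ell=\chi_0\ell^0+\chi_1\ell^1+(1-\chi_0-\chi_1)\ell_T,\qquad g=\chi_0g^0+\chi_1g^1,\qquad f=\frac{d_rg-\ell'}{d_l}.
\]
Then $\ell\in H^1(0,T)$ takes values in $(\ell_l,\ell_r)$. All three functions have infinite depth in $(0,T)$ and depth at least $a'$ at $T$. Define
\[
u^{\rm in}=E_{d_l}[\ell,f],\qquad v^{\rm in}=E_{d_r}[\ell,g].
\]
These functions are caloric in $\R\times(0,T)$ and satisfy the interface conditions in \eqref{stefan}. By Lemma \ref{side}(i), they equal $u^0,v^0$ for small $t$.

For $t<T$ close to $T$, the same lemma gives $v^{\rm in}=\tilde v$ in the strip. Thus $v^{\rm in}$ extends smoothly to $[\ell_T,\beta_1')\times\{T\}$, with value $v_T$. The domain of $u^{\rm in}$ contains $(\alpha_2',\ell_T]\times\{T\}$, because $\sqrt{d_l}\,a'=\ell_T-\alpha_2'$. By \eqref{compat}, the Taylor series of $f$ at $T$ is $\mathsf u_x(\lambda(\tau),\tau)$. Hence \eqref{formal} and analyticity in $x$ give $u^{\rm in}(\cdot,T)=u_T$ on $(\alpha_2',\ell_T]$.

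\emph{Step 3: the solution near the walls.} Lemma \ref{ext} and (S3) give an odd $d_l$-caloric function $\hat u$ in $(-\alpha_1',\alpha_1')\times\R$ with $\hat u(\cdot,T)=u_T$ on $(0,\alpha_1')$. The function
\[
\zeta=\chi_0u^0_x(0,\cdot)+\chi_1\hat u_x(0,\cdot)
\]
has infinite depth in $(0,T)$. So $u^{\rm out}=E_{d_l}[0,\zeta]$ is caloric in $\R\times(0,T)$ and vanishes at $x=0$. It equals $u^0$ for small $t$, and it equals $\hat u$ for $|x|<\alpha_1'$ and $t$ near $T$. Define $v^{\rm out}$ in the same way at $x=L$.

\emph{Step 4: gluing inside the control regions.} Choose a smooth partition of unity $\theta_0+\theta_1+\theta_2=1$ on $[0,L]$, with supports contained in $\omega_l$, $[0,\alpha_1')$ and $(\alpha_2',L]$ respectively. By the trace theorem, there is $z\in L^2(0,T;H^2(\omega_l))\cap H^1(0,T;L^2(\omega_l))$ with $z(\cdot,0)=u_0$ and $z(\cdot,T)=u_T$ in $\omega_l$. Set
\[
u=\theta_0z+\theta_1u^{\rm out}+\theta_2u^{\rm in},\qquad h_l=u_t-d_lu_{xx}\qquad\text{in }Q_l .
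\]
The last two terms of $u$ add up to $(1-\theta_0)u^0$ for small $t$, and they are smooth for $0<t\le T$. Hence $u$ has the regularity of a strong solution and $h_l\in L^2$. Outside the support of $\theta_0$, the function $u$ coincides locally with $u^{\rm out}$ or $u^{\rm in}$, so $h_l=0$ there. Also $u(\cdot,0)=u_0$ and $u(\cdot,T)=u_T$.

Construct $v$ and $h_r$ in the same way. Then $(u,v,\ell)$ solves \eqref{stefan} with compactly supported controls and reaches the target. Together with Section \ref{nec}, this proves Theorem \ref{main}.\qed

\section{Controllability to trajectories with one control}\label{s5}

In this section we first treat $\ell$ as a control for the Dirichlet problem
\begin{equation}\label{solid}
v_t=d_rv_{xx}\quad\text{for }\ell(t)<x<L,\qquad v(\ell(t),t)=v(L,t)=0 .
\end{equation}
Afterwards we produce the chosen motion by means of $h_l$.

\subsection{Large time behavior of the solid phase}

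\begin{lem}\label{asym}
Let $\ell\in H^1_{\rm loc}([0,\infty))\cap C^\infty(0,\infty)$ take values in $(\ell_l,\ell_r)$, with $\int_t^\infty|\ell'|\le C_0e^{-\mu t}$ for some $\mu>0$. Let $\ell_\infty$ be its limit, and set
\[
B=L-\ell_\infty,\qquad\Lambda=d_r\pi^2/B^2,\qquad\phi(x)=\sin\big(\pi(L-x)/B\big).
\]
Let $v$ solve \eqref{solid} with $v(\cdot,0)\le0$, $v(\cdot,0)\not\equiv0$, and extend it by zero. Then $e^{\Lambda t}v(\cdot,t)\to-A\phi1_{(\ell_\infty,L)}$ in $L^2$ for some $A>0$, which we call the amplitude of $v$.
\end{lem}

\begin{proof}
Put $r=L-\ell$ and $w(y,t)=-\exp\big(\int_0^td_r\pi^2r^{-2}\big)\,v(L-r(t)y,t)$ for $0<y<1$. Then
\[
w_t=d_rr^{-2}(w_{yy}+\pi^2w)+(r'/r)\,yw_y .
\]
Decompose $w=w_1(t)\sin\pi y+w^\perp$ orthogonally in $L^2(0,1)$. Integration by parts gives
\[
\big(r\|w\|_{L^2}^2\big)'\le-6\pi^2d_rr^{-1}\|w^\perp\|_{L^2}^2,\qquad|w_1'|\le C|r'|\,\|w\|_{L^2}.
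\]
Hence $\|w\|_{L^2}$ and $w_1$ have limits. So does $\|w^\perp\|_{L^2}$, and its limit is zero because it is square integrable. Since $d_r\pi^2r^{-2}-\Lambda$ is integrable, the stated convergence holds with some $A\ge0$.

To see that $A>0$, let $r_-(t)=B-C_0e^{-\mu t}\le r(t)$. For large $t$ define
\[
M(t)=-\int_0^{r_-(t)}v(L-y,t)\sin\big(\pi y/r_-(t)\big)\,dy ,
\]
which is positive by the strong maximum principle. Using $v\le0$, $r_-'\ge0$ and $s\cos s\le\sin s$ on $[0,\pi]$, we obtain $M'\ge-(d_r\pi^2r_-^{-2}+r_-'/r_-)M$. Thus $M(t)\ge ce^{-\Lambda t}$ with $c>0$.
\end{proof}

\subsection{Proof of Theorem \ref{one}}

\emph{Step 1: the target.} Let $\mathcal E=\frac12d_l^2\|\bar u_x\|_{L^2}^2+\frac12d_r^2\|\bar v_x\|_{L^2}^2$. On the interface, $\bar u_t=-\bar\ell'\bar f$ and $\bar v_t=-\bar\ell'\bar g$. Integration by parts therefore gives
\[
\mathcal E'=-d_l^3\|\bar u_{xx}\|_{L^2}^2-d_r^3\|\bar v_{xx}\|_{L^2}^2+\tfrac12(\bar\ell')^2(d_l\bar f+d_r\bar g).
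\]
The sign assumptions imply $\bar f,\bar g\le0$. Since $\bar u_x$ has mean zero, $\|\bar u_x\|_\infty^2\le L\|\bar u_{xx}\|_{L^2}^2$, and likewise for $\bar v$. Hence $\mathcal E'\le-c(\mathcal E+(\bar\ell')^2)$, so that $\mathcal E(t)$ and $\int_t^\infty(\bar\ell')^2$ decay exponentially.

Thus Lemma \ref{asym} applies to $(\bar\ell,\bar v)$. We keep its notation $\ell_\infty,B,\Lambda,\phi$, and denote the amplitude by $\bar A$. By assumption $\ell_\infty\in(\ell_l,\ell_r)$. By Section \ref{smooth}, $\bar\ell'$ is bounded for $t\ge1$. Linear parabolic estimates on unit time intervals then show that
\begin{equation}\label{bounds}
\bar u,\quad\bar u_x,\quad e^{\Lambda t}\bar v,\quad e^{\Lambda t}\bar v_x\qquad\text{are bounded in their phases for }t\ge2 .
\end{equation}

\emph{Step 2: matching the amplitude.} Take $(u^0,v^0,\ell^0)$ and $\chi_0$ as in Section \ref{suff}, with $\chi_0=0$ for $t\ge1$. Let $\chi$ be a cutoff equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Fix $\eta>0$ with $[\ell_\infty-\eta,\ell_\infty+\eta]\subset(\ell_l,\ell_r)$. For $|s|\le\eta$ and $R\ge2$, set
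\[
\ell_{s,R}(t)=\chi_0(t)\ell^0(t)+(1-\chi_0(t))\ell_\infty+s\,\chi(t-1)\,\chi(R+1-t).
\]
Let $v_{s,R}$ be the corresponding solution of \eqref{solid} with initial value $v_0$. Its amplitude is
\[
A(s,R)=-\frac2B\,e^{\Lambda(R+1)}\int_{\ell_\infty}^Lv_{s,R}(x,R+1)\phi(x)\,dx ,
\]
which is continuous in $s$.

On $[0,R]$, the curve $\ell_{s,R}$ agrees with a curve that is independent of $R$ and equals $\ell_\infty+s$ for $t\ge2$. Put $\Lambda_s=d_r\pi^2/(B-s)^2$. By Lemma \ref{asym}, $e^{\Lambda_sR}v_{s,R}(\cdot,R)$ converges in $L^2$ to a negative function as $R\to\infty$. The evolution from time $R$ to time $R+1$ is a bounded linear operator that is independent of $R$ and preserves strict negativity. Therefore $e^{(\Lambda_s-\Lambda)R}A(s,R)$ has a positive limit.

It follows that $A(-\eta,R)\to\infty$ and $A(\eta,R)\to0$. We can thus fix $s,R$ with $A(s,R)=\bar A$. Denote the resulting pair by $(\ell^*,v^*)$. It equals $(\ell^0,v^0)$ for small $t$, and $\ell^*$ has infinite depth for $t>0$.

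\emph{Step 3: convergence beyond the interface.} By Corollary \ref{entire}, $\bar v$ and $v^*$ extend calorically to $\R\times(0,\infty)$ and are odd about $L$. For large $T$, define
\[
\bar V_T(x,t)=e^{\Lambda T}\bar v(x,T+t),\qquad V^*_T(x,t)=e^{\Lambda T}v^*(x,T+t),\qquad V_\infty(x,t)=-\bar Ae^{-\Lambda t}\phi(x).
\]
Since $\ell^*=\ell_\infty$ for $t\ge R+1$, the sine series of $v^*$ shows that $V_T^*\to V_\infty$ in $C^1_{\rm loc}(\R^2)$.

Apply \eqref{gev} to $(\bar u,e^{\Lambda T}\bar v,\bar\ell)$, with $\varphi=0$, $\kappa_1=-d_l$ and $\kappa_2=d_re^{-\Lambda T}$. By \eqref{bounds}, there is $\rho_0>0$ such that $[\bar\ell']_{\rho_0,J}$ and $[e^{\Lambda T}\bar g]_{\rho_0,J}$, with $J=[T-3,T+3]$, are bounded independently of $T$. Multiply these functions by a cutoff and use Lemma \ref{fourier}, Lemma \ref{side}(ii) and oddness. We find $0<\delta<\min(\eta,B/2)$ such that the $\bar V_T$ are uniformly bounded, for large $T$, in
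\[
\Omega=\{|x-L|<B+4\delta,\ |t|<2\}.
\]
A bounded family of caloric functions is precompact for locally uniform convergence. Every limit of $\bar V_T$ as $T\to\infty$ equals $V_\infty$ for $\ell_\infty<x<L$, and hence in all of $\Omega$ by analyticity in $x$. Thus $\bar V_T-V_T^*\to0$ locally uniformly in $\Omega$.

\emph{Step 4: exact matching.} Let $\zeta_T=\partial_x(\bar V_T-V_T^*)(L,\cdot)$, which has infinite depth. By Lemma \ref{interior}, $[\zeta_T]_{\rho',[-1,1]}\to0$ for $\sqrt{d_r}\,\rho'=B+3\delta$. Let $\chi_2$ be a cutoff supported in $(-1,1)$ and equal to $1$ near $0$. By Lemma \ref{fourier}, $|\chi_2\zeta_T|_\rho\to0$ for $\sqrt{d_r}\,\rho=B+2\delta$. The function
\[
W_T=V_T^*+E_{d_r}[L,\chi_2\zeta_T]
\]
is caloric in $\R\times(-2,2)$ and vanishes at $x=L$. By Lemma \ref{side}(i), it equals $V_T^*$ near $t=-1$ and $\bar V_T$ near $t=0$. By Lemma \ref{side}(ii), $W_T\to V_\infty$ and $\partial_xW_T\to\partial_xV_\infty$ uniformly on $[\ell_\infty-\delta,L]\times[-1,1]$.

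On $[\ell_\infty-\delta,\ell_\infty+\delta]$, the function $\phi$ changes sign and $\phi'\ne0$. So, for $T$ large and $|t|\le1$, $W_T(\cdot,t)$ has exactly one zero $\gamma(t)$ in this interval, and the zero is simple. We have $\gamma=\ell_\infty$ near $t=-1$ and $\gamma(t)=\bar\ell(T+t)$ near $t=0$. By Proposition \ref{nodal}, $\gamma$ and $\partial_xW_T(\gamma,\cdot)$ have infinite depth in $(-1,1)$. Define
\[
(\ell(t),v(\cdot,t))=\begin{cases}(\ell^*(t),v^*(\cdot,t)),&0\le t\le T-1,\\ \big(\gamma(t-T),\,e^{-\Lambda T}W_T(\cdot,t-T)\big),&T-1<t<T+1.\end{cases}
\]
This pair solves \eqref{solid}. It equals $(\ell^0,v^0)$ near $0$ and $(\bar\ell,\bar v)$ near $T$.

\emph{Step 5: the liquid.} The functions $\ell$, $g=v_x(\ell,\cdot)$ and $f=(d_rg-\ell')/d_l$ have infinite depth in $(0,T+1)$. Moreover $f=f^0$ near $0$ and $f=\bar f$ near $T$. Hence $u^{\rm in}=E_{d_l}[\ell,f]$ equals $u^0$ near $0$ and $\bar u$ near $T$. Steps 3 and 4 of Section \ref{suff}, applied to the liquid alone with $\hat u=\bar u$, now provide $u$ and $h_l$. The triple $(u,v,\ell)$ solves \eqref{stefan} with $h_r=0$ and reaches the target.\qed

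\section{Additional comments}\label{s6}

\subsection{Boundary controls}

Replace the distributed controls by Dirichlet controls $u(0,t)=k_l(t)$ and $v(L,t)=k_r(t)$, keeping the same initial states and the same regularity of solutions. Final temperatures then need not vanish at $0$ and $L$. Define $a,b,D_l,D_r$ with $\alpha_2=0$ and $\beta_1=L$.

Every reachable triple satisfies (S1) and (S2). Indeed, multiplying the temperatures by a cutoff in $x$ gives a solution of \eqref{stefan} with control intervals arbitrarily close to the walls, to which Section \ref{nec} applies.

Conversely, suppose that $(U,V)$ is compatible and that $U,V$ are holomorphic near $\overline{D_l},\overline{D_r}$. Then $(U,V,\ell_T)$ is reachable from any state, in any time, with $C^\infty$ controls. To see this, carry out Steps 1 and 2 of Section \ref{suff} with $\alpha_2'$ slightly below $0$ and $\beta_1'$ slightly above $L$. Then take $k_l=u^{\rm in}(0,\cdot)$ and $k_r=v^{\rm in}(L,\cdot)$.

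\subsection{Open questions}

Theorem \ref{main} identifies $\mathcal R_c$, but it only places $\mathcal R$ between two sets. We have not determined the behavior at the boundary of the squares that characterizes $\mathcal R$; this would be the analogue of \cite{HO}.

Our controls do not in general preserve the signs of the temperatures. For the target zero this cannot be avoided \cite[Section 5.1]{AFLS}. We have not described the states reachable under the constraints $u\ge0$ and $v\le0$, nor found the minimal time in Theorem \ref{one}.

\end{document}
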